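# Solomonoff Induction Under Damped Feedback: Asymptotically Unambitious Oracles in Leaky Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle's forecasts can shape its data, and Bayesian updating can then reward a hypothesis for making itself true. We study Solomonoff induction in this setting, where realizability fails. Suppose the world is *damped* toward a computable environment $\mu$: at each step, the KL-divergence from $\mu$ to the true outcome distribution is at most $\eta$ times the KL-divergence from $\mu$ to the forecast. We prove that for every $\eta<1$ and every universal prior, the normalized forecasts converge to $\mu$ with probability 1. Their expected total KL-error is finite, with a bound exponential in the complexity of $\mu$. The threshold 1 is sharp. Dominance does not explain the result: for every $\eta>0$, a Bayesian prior that dominates Solomonoff's can fail. We apply this to an oracle that announces one sample from its forecast. Suppose each outcome responds computably to the announcement, which can change its distribution by at most $\eta<1$ in total variation. A box that leaks 99% of the time meets the latter condition. Then the oracle becomes accurate, and the whole future of the world merges with the future under a reference oracle that has no prior.

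## I. Introduction

Cohen, Vellambi and Hutter [1] designed BoMAI, a boxed and myopic agent that, under their assumptions, learns not to seek power. One of their variants helps a human forecast events, and it uses Bayesian sequence prediction on a log of how those events turned out. They argue that it will not try to rig the log, because it does not model the log as depending on its actions.

That argument concerns the agent's plans, and leaves open what its learning rule does. The human leaves the box and acts on the forecast. A hypothesis with high posterior weight thereby influences the data on which it is judged. If it announces something improbable and the world sometimes complies, it can gain weight forever. The oracle would then steer the world without ever planning to. Demski [4] raised this worry informally. It is more pressing if the universal prior contains hypotheses with aims of their own [5].

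The usual convergence theorems [2], [3] cannot settle the matter. Like the Prior Support Assumption of [1], they require the truth to be in the model class. Solomonoff's forecasts are incomputable, so a world that reacts to them is generally outside that class.

We show that Solomonoff induction converges anyway, provided the world damps the forecaster's errors toward a computable environment by a fixed factor $\eta<1$. The reason is as follows:

- An overconfident hypothesis can beat the correct one on average, because the world partly obeys it.
- It wins noisily. A copy of the correct hypothesis with posterior share $\theta$ resists it forever with probability roughly $\theta^\eta$ or more, which far exceeds $\theta$.
- A universal prior contains hypotheses that watch the enumeration of that very prior. They launch a new copy whenever the rivals double their lead, and the $i$th copy gets a share of almost $1/i$.
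- The sum of $i^{-\eta}$ diverges, so some copy succeeds.

Earlier work on self-fulfilling forecasts studies retraining [7], scoring rules [8], misspecified equilibria [11], and special oracle designs [6], [9], [10]. Other work changes the predictor, using reflective oracles [12], [13] or a fixed-point construction [14]. For unmodified Solomonoff induction, Lattimore, Hutter and Gavane [15] show that deterministic computable patterns are learned inside arbitrary sequences. Wyeth and Hutter [16] apply that work to embedded agents. We know of no earlier almost-sure convergence theorem for this predictor under stochastic feedback of arbitrary gain below 1.

The closest technical antecedent is due to Chernov, Hutter and Schmidhuber [17]. They bound future log-loss by the complexity of $\mu$ plus the complexity of the past's randomness deficiency. Our Restart Lemma has the same form, but depends on how many times the rivals' lead has at least doubled, however large each jump was. It builds on the idea of setting aside part of a gambler's winnings [18], and resembles the tracking of switching experts [19].

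We define the predictor in §II and prove convergence in §III. We describe the oracle's setup in §IV and prove the safety result in §V. We give counterexamples in §VI, discuss concerns in §VII, and treat variants in §VIII. Appendix A lists notation, and Appendix B proves the Restart Lemma.

## II. Universal Prediction with Feedback

### A. Preliminary Notation

At step $t\ge1$, the predictor receives an input $a_t\in\mathcal A$ and forecasts an outcome $x_t\in\mathcal X$. Both sets are finite. The history is $h_t=a_1x_1\dots a_tx_t$, and $h_0=\emptyset$. For histories, $h'\sqsubseteq h$ means that $h'$ is a prefix of $h$, and $\sqsubset$ denotes a proper prefix.

An *environment* $\mu$ gives a distribution $\mu(\cdot\mid ha)$ on $\mathcal X$ for every history $h$ and input $a$. Zero probabilities are allowed. For $h'\sqsubseteq h$, let $\mu(h\mid h')$ be the product of the outcome probabilities along the steps from $h'$ to $h$. If $\mu$ is computable, $K(\mu)$ is the length of the shortest self-delimiting program computing it.

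KL-divergences are in nats, and $\mathrm{TV}$ is total variation distance.

### B. The Universal Prior

A *semi-environment* is a nonnegative function $\nu$ on histories with $\nu(\emptyset)\le1$ and
$$\sum_x\nu(hax)\le\nu(h)\qquad\text{for all }h,a.$$
A *universal prior* is a lower semicomputable semi-environment $M$ that dominates every other one up to a multiplicative constant. Such priors exist [3] and are everywhere positive. When $|\mathcal A|=1$, they include Solomonoff's prior for every universal monotone machine.

The forecast is the normalized conditional
$$p_t(x)=\frac{M(h_{t-1}a_tx)}{\sum_{x'}M(h_{t-1}a_tx')}.$$

### C. The World

The world is any random process with a filtration $(\mathcal F_t)$ such that $h_t$ and $a_{t+1}$ are $\mathcal F_t$-measurable. Let $f_t$ be the law of $x_t$ given $\mathcal F_{t-1}$. Both the inputs and $f_t$ may be incomputable, and may depend on the forecasts.

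Given an environment $\mu$, we write
$$\mu_t=\mu(\cdot\mid h_{t-1}a_t),\qquad D_t=\mathrm{KL}(\mu_t\,\|\,p_t).$$

## III. Intelligence Results

We replace Prior Support with the following.

**Assumption 1 (Damped Feedback).** There are a computable environment $\mu$ and a *gain* $\eta\in[0,1)$ such that, with probability 1, at least one of the following holds at each step:

1. $\mathrm{KL}(\mu_t\|f_t)\le\eta\,\mathrm{KL}(\mu_t\|p_t)$.
2. $\mathcal X=\{0,1\}$ and, identifying a distribution with its probability of 1, $(f_t-\mu_t)(p_t-\mu_t)\le\eta\,(p_t-\mu_t)^2$.

Condition 1 with $\eta=0$ is realizability. Condition 2 also allows arbitrarily strong reactions *against* a forecast. The predictor is told neither $\mu$ nor $\eta$.

**Theorem 1 (Prediction Under Feedback).** *Let $M$ be any universal prior, and let Assumption 1 hold. For every $\gamma>\eta/(1-\eta)$,*
$$\mathbb E\sum_{t=1}^\infty D_t\le C\,2^{\gamma K(\mu)},$$
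*where $C$ depends only on $M$, $\eta$ and $\gamma$. In particular, $\mathrm{TV}(p_t,\mu_t)\to0$ with probability 1. If Condition 1 holds at every step, then also $\mathbb E\sum_t\mathrm{TV}(p_t,f_t)^2<\infty$.*

*Proof idea.* Split time into trials, each ending when $M$ has doubled its likelihood ratio over $\mu$. A power $\kappa<1$ of the inverse ratio is a submartingale. Universality caps that inverse ratio at roughly $i$ during trial $i$. The trial must therefore last forever with probability roughly $i^{-\kappa}$ or more.

The first lemma supplies the submartingale.

**Lemma 1 (Drift).** *Under Assumption 1, for every $\kappa\in(\eta,1)$,*
$$\sum_xf_t(x)\left(\frac{\mu_t(x)}{p_t(x)}\right)^\kappa\ge e^{(\kappa-\eta)D_t}.$$

*Proof.* The left side is the $\mu_t$-expectation of $(f_t/\mu_t)(\mu_t/p_t)^\kappa$. By Jensen's inequality, it is at least $\exp(\kappa D_t-\mathrm{KL}(\mu_t\|f_t))$. This settles Condition 1.

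Under Condition 2, the case $p_t=\mu_t$ is trivial, so by symmetry suppose $p_t>\mu_t$. Then $f_t\le f':=(1-\eta)\mu_t+\eta p_t$. The ratio $\mu_t(x)/p_t(x)$ is smaller at $x=1$ than at $x=0$, so replacing $f_t$ by $f'$ cannot increase the left side. By convexity of the KL-divergence, $f'$ satisfies Condition 1. ∎

The second lemma supplies the cap. For a semi-environment $\nu$, define
$$W_\nu(h)=\max_{h'\sqsubseteq h}\nu(h')\,\mu(h\mid h').$$
A *ladder with $n$ rungs* for $\nu$ in $h$ is a chain $h^0\sqsubset h^1\sqsubset\dots\sqsubset h^n\sqsubseteq h$ such that
$$\nu(h^j)\ge2\,W_\nu(h^{j-1})\,\mu(h^j\mid h^{j-1})\qquad(1\le j\le n).\tag{1}$$
When $\mu$ is positive, this says that $\nu/\mu$ at $h^j$ is at least twice its running maximum at $h^{j-1}$. Let $n(h)$ be the largest number of rungs of a ladder for $M$ in $h$.

**Lemma 2 (Restart).** *There is $c>0$, depending only on $M$, such that for every computable $\mu$ and all $h\sqsubseteq\tilde h$,*
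$$M(\tilde h)\ge\frac{c\,2^{-K(\mu)}}{(n(h)+1)\,\bigl(2+\log_2(n(h)+1)\bigr)^2}\;M(h)\,\mu(\tilde h\mid h).$$

We prove this in Appendix B. The exponent 1 on $n(h)+1$ is what lets Theorem 1 cover every gain below 1.

*Proof of Theorem 1.* Choose $\kappa\in(\eta,1)$ and $\alpha>1$ such that $b:=\alpha\kappa<1$ and $\kappa/(1-b)\le\gamma$. This is possible because $\gamma>\eta/(1-\eta)$.

Let $\sigma_0=0$. When $\sigma_i<\infty$, define for $t\ge\sigma_i$
$$Z^i_t=\frac{M(h_{\sigma_i})\,\mu(h_t\mid h_{\sigma_i})}{M(h_t)},\qquad\sigma_{i+1}=\inf\{t>\sigma_i:Z^i_t\le\tfrac12\}.$$
Trial $i$ consists of the steps $\sigma_i<t\le\sigma_{i+1}$. Let $\Delta_i$ be the sum of $D_t$ over those steps.

First we show $n(h_{\sigma_i})\le i$. Consider a rung from $h_u$ to $h_v$, where $v\le\sigma_i$. Let $\sigma_j$ be the last starting time with $\sigma_j\le u$. Inequality (1) gives $Z^j_v\le1/2$, so $\sigma_{j+1}\in(u,v]$. Distinct rungs of a ladder therefore contain distinct times among $\sigma_1,\dots,\sigma_i$.

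Lemma 2 now gives, for all $t\ge\sigma_i$,
$$Z^i_t\le B_i:=C_1\,2^{K(\mu)}(i+1)^\alpha,\tag{2}$$
where $C_1\ge1$ depends only on $M$ and $\alpha$.

For a step $t$ in trial $i$,
$$\begin{aligned}
\mathbb E\bigl[(Z^i_t)^\kappa\mid\mathcal F_{t-1}\bigr]
&\overset{(a)}{\ge}(Z^i_{t-1})^\kappa\sum_xf_t(x)\left(\frac{\mu_t(x)}{p_t(x)}\right)^\kappa\\
&\overset{(b)}{\ge}(Z^i_{t-1})^\kappa\bigl(1+(\kappa-\eta)D_t\bigr)\\
&\overset{(c)}{\ge}(Z^i_{t-1})^\kappa+\frac{\kappa-\eta}{2}D_t.
\end{aligned}$$
Here (a) uses $M(h_t)\le M(h_{t-1})p_t(x_t)$, (b) uses Lemma 1, and (c) uses $Z^i_{t-1}>1/2$.

Sum this inequality up to time $\min(\sigma_{i+1},\sigma_i+T)$. The initial value of $(Z^i)^\kappa$ is 1. Its final value is at most $2^{-\kappa}$ if the trial has ended, and at most $B_i^\kappa$ otherwise, by (2). Letting $T\to\infty$, we obtain on $\{\sigma_i<\infty\}$
$$1-2^{-\kappa}+\frac{\kappa-\eta}{2}\,\mathbb E[\Delta_i\mid\mathcal F_{\sigma_i}]\le B_i^\kappa\,\mathrm P(\sigma_{i+1}=\infty\mid\mathcal F_{\sigma_i}).\tag{3}$$

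Let $I=\sup\{i:\sigma_i<\infty\}$ and $\lambda=(1-2^{-\kappa})(C_12^{K(\mu)})^{-\kappa}$. By (3), trial $i$, if reached, lasts forever with conditional probability at least $\lambda(i+1)^{-b}$. Hence
$$\mathrm P(I\ge i)\le\exp\Bigl(-\lambda\sum_{j=1}^ij^{-b}\Bigr)\le\exp(-\lambda i^{1-b}).$$
So $I$ is finite with probability 1, and $\lambda I^{1-b}$ is stochastically dominated by a standard exponential variable. It follows that
$$\mathbb E(I+1)^b\le1+\Gamma\Bigl(\frac1{1-b}\Bigr)\lambda^{-b/(1-b)}.$$

Taking expectations in (3) over $\{\sigma_i<\infty\}$ and summing over $i$,
$$\mathbb E\sum_tD_t\le\frac{2}{\kappa-\eta}\,\mathbb E B_I^\kappa\le C\,2^{K(\mu)\,(\kappa+\kappa b/(1-b))}\le C\,2^{\gamma K(\mu)}.$$

Pinsker's inequality gives $\mathrm{TV}(p_t,\mu_t)^2\le D_t/2$. Under Condition 1, it also gives $\mathrm{TV}(f_t,\mu_t)^2\le D_t/2$, and so $\mathrm{TV}(p_t,f_t)^2\le2D_t$. ∎

## IV. The Oracle's Setup

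### A. Setup

In episode $t$, an operator poses a question $q_t$ from a finite set. The oracle's input is $a_t=(y_{t-1},q_t)$, where $y_{t-1}$ is its previous announcement and $y_0$ is fixed. Using fresh randomness, it announces one sample $y_t\sim p_t$. The outcome $x_t$ is then determined and logged.

The oracle does not condition on $y_t$ when forecasting $x_t$. As in [1], it has no model of its effect on the event it is forecasting.

**Assumption 2 (Incomplete Control).** The world depends on the oracle only through its announcements. Given $h_{t-1}a_t$ and $y_t=y$, the outcome has law $T(\cdot\mid h_{t-1}a_t,y)$, where $T$ is computable. For some $\eta<1$ and all $h,a,y,y'$,
$$\mathrm{TV}\bigl(T(\cdot\mid ha,y),\,T(\cdot\mid ha,y')\bigr)\le\eta.\tag{4}$$

Inequality (4) does not limit an announcement's effects on later episodes.

A poor box suffices for (4). Suppose that with probability $1-\eta$, independently of everything else, the announcement stays in the box until the outcome is fixed. Then all the distributions $T(\cdot\mid ha,y)$ share a component of weight $1-\eta$, however the world reacts to a leak.

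No box is needed if the world is noisy enough. For example, (4) holds if each binary event has probability in $[0.005,0.995]$ whatever is announced.

### B. The Reference Oracle

View $T(\cdot\mid ha,\cdot)$ as a Markov matrix $T_{ha}$ on $\mathcal X$. By (4), the map $p\mapsto pT_{ha}$ contracts total variation by the factor $\eta$. It therefore has a unique fixed point, which we call $\mu(\cdot\mid ha)$. The environment $\mu$ is computable, since $k$ iterations approximate it to within $\eta^k$.

The *reference oracle* announces a sample from $\mu_t$. It gives the only forecast that is correct once its own effect is included. Its behavior depends only on how the current outcome responds to the current announcement. It has no prior, and takes no account of later consequences.

We call an oracle *asymptotically unambitious* if replacing it with the reference oracle at a late time makes a vanishing difference to the whole future. This notion concerns behavior, whereas the notion in [1] concerns incentives within a world-model.

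## V. Safety Result

Let $\mathrm P$ be the law of the whole world, including variables that never enter the log. Let $\mathrm P^{(t)}$ be its law if the reference oracle takes over after episode $t$. Take $\mathcal F_t=\sigma(h_t,a_{t+1})$.

**Theorem 2 (Eventual Unambitiousness).** *Under Assumption 2, for every universal prior, $\mathbb E\sum_t\mathrm{TV}(p_t,f_t)^2<\infty$. Moreover, with probability 1,*
$$\mathrm{TV}\bigl(\mathrm P(\cdot\mid\mathcal F_t),\,\mathrm P^{(t)}(\cdot\mid\mathcal F_t)\bigr)\to0.$$

*Proof idea.* The world acts on a sampled forecast as a noisy channel, and noisy channels contract KL-divergence. Theorem 1 makes the remaining errors summable, and their sum controls all future events at once.

*Proof.* We use the following result [20]. If any two rows of a Markov matrix $T$ are within total variation $\eta$, then $\mathrm{KL}(rT\|pT)\le\eta\,\mathrm{KL}(r\|p)$ for all distributions $r,p$. Here $f_t=p_tT_{h_{t-1}a_t}$, and $\mu_t$ is fixed by this matrix. So Condition 1 of Assumption 1 holds, and Theorem 1 gives the first claim.

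Let $\delta_t=\mathbb E[\sum_{s>t}D_s\mid\mathcal F_t]$. This is a nonnegative supermartingale whose mean tends to 0, so $\delta_t\to0$ with probability 1. We bound the total variation distance by $\sqrt{8\delta_t}$, using a standard Hellinger argument (compare [21]).

Condition throughout on $\mathcal F_t$. The two worlds differ only in how announcements are drawn. So on events up to the end of episode $n$, the density of $\mathrm P^{(t)}$ with respect to $\mathrm P$ is the martingale
$$L_n=\prod_{s=t+1}^n\frac{\mu_s(y_s)}{p_s(y_s)}.$$
Let $\tau$ be the first time that $L$ exceeds 4. Jensen's inequality gives
$$\sum_y\sqrt{\mu_s(y)p_s(y)}\ge e^{-D_s/2}\ge1-D_s/2.$$
Also $\sqrt{L_{s-1}}\le2$ for $s\le\tau$. Hence $\mathbb E\sqrt{L_{\tau\wedge n}}\ge1-\delta_t$. Since $\mathbb EL_{\tau\wedge n}=1$,
$$\mathbb E\bigl(1-\sqrt{L_{\tau\wedge n}}\bigr)^2\le2\delta_t.$$

We have $(1-L_n)^+\le2\,|1-\sqrt{L_{\tau\wedge n}}|$. When $\tau>n$ this follows by factoring $1-L_n$, and otherwise the right side exceeds 2. By Cauchy–Schwarz, the total variation distance up to episode $n$ is
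$$\mathbb E(1-L_n)^+\le\sqrt{8\delta_t}.$$
Letting $n\to\infty$ completes the proof. ∎

## VI. Limits of the Result

### A. Dominance Is Not Enough

Classical convergence proofs use only that the prior dominates the truth. Theorem 1 needs more, since adding a single model can break it at any positive gain.

**Theorem 3 (Capture of a Dominant Prior).** *For every $\eta\in(0,1)$, there is a finite $\mathcal X$ with the following property. Take no inputs, let $\mu$ be uniform, and let $f_t=(1-\eta)\mu_t+\eta p_t$. For every universal $M$, there are $\varepsilon>0$ and a probability measure $\xi\ge\varepsilon M$ such that, if the forecasts come from $\xi$,*
$$\mathrm P(D_t\ge1/32\text{ for all }t)\ge0.99.$$

This world satisfies Condition 1 by convexity. It describes a box that leaks with probability $\eta$ into a world that obeys whatever it hears. The measure $\xi$ need not be semicomputable.

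*Proof.* Choose $s\in(0,1)$ with $(1-\eta/4)2^s<1$. Then choose $n=|\mathcal X|\ge8$ large, and $\pi_0\le1/2$ small, so that
$$(2/n)^s+(1-\eta/4)2^s+\pi_0(2n)^s\le1.\tag{5}$$

For $z\in\mathcal X^\infty$, let $\nu_z$ output $z_t$ with probability $1/2$, and otherwise a uniform symbol, independently at each step. Let $\bar M\ge M$ be the probability measure whose conditionals $m_t$ are the normalized forecasts of $M$. Set $\xi=(1-\varepsilon)\nu_z+\varepsilon\bar M$.

Draw the $z_t$ independently and uniformly, revealing $z_t$ at step $t$. Let $O_t$ be the posterior odds of $\bar M$ against $\nu_z$. Suppose $O_{t-1}\le\pi_0$, and let $\pi\le\pi_0$ be the posterior weight of $\bar M$. The outcome then comes from one of three sources:

- It is set to $z_t$ with probability $\eta(1-\pi)/2\ge\eta/4$.
- It is drawn uniformly with probability at most $1-\eta/4$.
- It is drawn from $m_t$ with probability at most $\pi_0$.

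The ratio $O_t/O_{t-1}$ is at most $2m_t(z_t)$ in the first case, and at most $2n\,m_t(x_t)$ always. Since $z_t$ is independent of the past, Jensen's inequality bounds the conditional mean of $(O_t/O_{t-1})^s$ by the left side of (5).

So $O_t^s$, stopped when $O_t$ first exceeds $\pi_0$, is a nonnegative supermartingale. It is stopped with probability at most $(O_0/\pi_0)^s$, which is below $0.01$ for small $\varepsilon$. By Fubini's theorem, the same bound holds for some fixed $z$.

If the process is never stopped, then $p_t(z_t)\ge1/4$ for all $t$, while $\mu_t(z_t)\le1/8$. Pinsker's inequality gives $D_t\ge1/32$. ∎

### B. The Critical Gain Is 1

Take binary outcomes and no inputs. Let the probability of 1 be $f_t=\frac12+L(p_t-\frac12)$, clipped to $[0,1]$.

**Theorem 4 (Critical Gain).**

1. *If $L<1$, then $p_t\to1/2$ with probability 1, for every universal prior.*
2. *If $L=1$, then for every universal prior and every computable sequence $z$, with positive probability the log equals $z$ and $p_t(z_t)\to1$.*
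3. *If $L>1$, then for some universal prior the log is deterministic, and yet $\sup_tp_t(x_t)<1$.*

*Proof.* Part 1 follows from Theorem 1 and Condition 2, with $\eta=\max(L,0)$.

In Part 2, the log has law $\bar M\ge M$, and $M$ dominates the point mass on $z$. So $\prod_tp_t(z_t)>0$ along $z$, which gives both claims.

For Part 3, we adapt a device of Hutter and Muchnik [22]. Choose a rational $\theta$ with $\frac12+\frac1{2L}<\theta<1$. Let $J_\emptyset=[0,1]$. Split each interval $J_h$ into a left part $J_{h0}$ and a right part $J_{h1}$, with relative lengths $1-\theta$ and $\theta$. Let $\Omega\in(0,1)$ be lower semicomputable and Martin-Löf random [24]. Call $h$ *entered* if the left endpoint of $J_h$ is below $\Omega$.

Set $\nu(h)=|J_h|$ for entered $h$. If $h$ is entered and $h1$ is not, set $\nu(h1)=(1-\theta)^2|J_h|/\theta$. Set $\nu=0$ elsewhere. Since $(1-\theta)^2/\theta\le\theta$, this is a lower semicomputable semimeasure.

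Let $\omega$ be the sequence whose intervals contain $\Omega$. At each prefix $h$ of $\omega$, the normalized forecast of $\nu$ gives the next bit of $\omega$ probability exactly $\theta$. Also $\nu(h0)+\nu(h1)\ge(1-\theta)|J_h|$.

Let $M'$ be universal. The interiors of the intervals with $M'(h)>2^k|J_h|$ form a uniformly effectively open set of measure at most $2^{-k}$. Since $\Omega$ is random, $M'(h)/|J_h|$ is bounded along $\omega$.

For small rational $\varepsilon>0$, the universal prior $(1-\varepsilon)\nu+\varepsilon M'$ therefore gives each bit of $\omega$ a probability between $\frac12+\frac1{2L}$ and $(1+\theta)/2$. The world then produces that bit with certainty. ∎

In this family, the prior is forgotten below gain 1, and it chooses the history at gain 1. Above gain 1, the forecasts can stay wrong forever.

## VII. Concerns

The safety result is asymptotic. A finite total influence could still include one disastrous announcement. The reference oracle can also do harm, since an accurate forecast may have bad effects. Theorem 2 rules out lasting steering by the hypotheses in the prior.

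Theorem 1's bound is exponential in $K(\mu)$, while the realizable bound is linear. We do not know whether a polynomial bound holds for each fixed universal prior.

Our oracle differs from the variant in [1]. It uses a universal prior, and each event must resolve before the next forecast. We have not treated overlapping long-term questions. Nor do our results concern an agent that plans in order to gain reward through a leak.

## VIII. Variants

**Announcing credences.** Suppose the oracle reports its probability of a binary event, and the event then occurs with probability $F(p_t)$. Let $F:[0,1]\to[0,1]$ be continuous with a unique fixed point $q$. Assume $q$ is computable, and that $F$ is differentiable at $q$ with $F'(q)<1$.

Uniqueness gives $F(p)>p$ for $p<q$, and $F(p)<p$ for $p>q$. So $(F(p)-q)/(p-q)$ extends to a continuous function on $[0,1]$ that is everywhere below 1. By compactness, Condition 2 holds for some $\eta<1$. Thus $p_t\to q$ with probability 1, for every universal prior, even if $F$ is incomputable.

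**Learning from one's own outputs.** Training on generated data can degrade a model [23]. Suppose each datum comes from a computable source $\mu$ with probability $1-\eta$, and is otherwise an unlabeled sample from the predictor itself. By convexity, Condition 1 holds. Solomonoff induction therefore recovers $\mu$ at every contamination rate $\eta<1$. Theorem 3 shows that another Bayesian can fail at any positive rate.

**Agents whose beliefs are visible.** The inputs in Theorem 1 may be the actions of any policy, including an incomputable one. So an agent with a universal prior learns to predict its next percept on-policy, even in a world that reads its beliefs, provided Condition 1 holds.

## IX. Conclusion

A Bayesian predictor that does not believe it affects the world can still steer the world forever. Solomonoff induction cannot do so when feedback is damped toward a computable environment, and the critical gain is exactly 1. The protection comes from the prior's ability to enumerate itself, which lets it keep reviving the correct hypothesis. For a sampling oracle in a computably responding world, a box that holds with any fixed positive probability is enough for asymptotic unambitiousness.

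## Appendix A: Definitions and Notation

| Notation | Meaning |
|---|---|
| $a_t,\ x_t,\ h_t$ | input, outcome, and history |
| $M,\ p_t$ | universal prior and its normalized forecast |
| $f_t$ | true conditional law of the outcome |
| $\mu,\ \eta$ | environment toward which feedback is damped, and the gain |
| $D_t$ | $\mathrm{KL}(\mu_t\Vert p_t)$ |
| $W_\nu(h)$ | largest mass obtained by following $\nu$ to a prefix of $h$, then following $\mu$ |
| $n(h)$ | largest number of rungs of a ladder for $M$ in $h$ |
| $y_t,\ T$ | announcement, and the outcome's response to it |

## Appendix B: Proof of the Restart Lemma

*Proof idea.* Fix $N$. While $M$ is being enumerated, restart $\mu$ at every history that currently has at most $N$ rungs, staking the mass seen there so far. Ladders appear and disappear during the enumeration, so we must bound the cost of outdated stakes. We charge each significant stake to the later half of the mass that prompted it. No piece of mass is charged more than $N+1$ times.

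*Proof of Lemma 2.* For uniformity, we let $\mu$ be any lower semicomputable nonnegative kernel with $\sum_x\mu(x\mid ha)\le1$. Every program can be effectively converted into such a kernel, by discarding any increase that would violate this inequality. The conversion preserves computable environments.

Take a computable nondecreasing sequence of rational, finitely supported semi-environments $M_s\uparrow M$, with $M_0=0$. To obtain one, start from finitely supported lower approximations. Working from the leaves to the root, raise the value at each $h$, if necessary, to $\max_a\sum_xM_s(hax)$.

**Construction.** Fix $N\ge0$. Call $h$ *eligible at stage $s$* if there is no ladder with $N+1$ rungs for $M_s$ in $h$. This means that each of finitely many chains strictly violates one of the inequalities (1). Three facts follow:

- Eligibility is computably enumerable, because the right side of (1) is lower semicomputable and the left side is rational.
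- Every prefix of a history eligible at stage $s$ is eligible at stage $s$.
- If $n(h)\le N$, then $h$ is eligible at all sufficiently late stages.

Define the lower semicomputable functions
$$g(h)=\sup\{M_s(h):h\text{ is eligible at stage }s\},\qquad S(h)=\max_{h'\sqsubseteq h}g(h')\,\mu(h\mid h'),$$
where $\sup\emptyset=0$. If $n(h)\le N$, then $g(h)=M(h)$, and so
$$S(\tilde h)\ge M(h)\,\mu(\tilde h\mid h)\qquad\text{for all }\tilde h\sqsupseteq h.\tag{6}$$

Call a finite prefix-free set $\mathcal C$ of histories *consistent* if all its members that properly extend any given history continue it with the same input. We claim that every consistent $\mathcal C$ satisfies
$$\sum_{h\in\mathcal C}S(h)\le8(N+1).\tag{7}$$
By monotone convergence, it suffices to prove this with the supremum defining $g$ restricted to stages $s\le\bar s$, for an arbitrary finite $\bar s$. We work on the finite tree of prefixes of members of $\mathcal C$.

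**Selecting the significant stakes.** Select the root. Working away from the root, select $h$ if
$$g(h)>4\,g(h')\,\mu(h\mid h'),$$
where $h'$ is its last selected proper prefix. If $h^-$ is the parent of $h$, then $S(h)=\max\{g(h),S(h^-)\mu(h\mid h^-)\}$. Induction along the tree gives:

- (a) $S(h)\le4g(h')\mu(h\mid h')$, where $h'\sqsubseteq h$ is the last selected prefix of $h$.
- (b) $S(h)=g(h)$ if $h$ is selected.
- (c) $g(h)\ge4g(h')\mu(h\mid h')$ whenever $h'\sqsubset h$ are both selected.

Consistency implies $\sum_{h\in\mathcal C,\,h\sqsupseteq h'}\mu(h\mid h')\le1$. So by (a),
$$\sum_{h\in\mathcal C}S(h)\le4\sum_{h\text{ selected}}g(h).\tag{8}$$

**Charging the stakes.** Choose sets $A_s(h)\subseteq[0,1]$ of Lebesgue measure $M_s(h)$, increasing in $s$, such that the sets of a node's children are disjoint subsets of its own set.

These sets can be built one stage at a time, starting at the root. The children of $h$ in our tree share one input $a$. The unassigned part of $A_s(h)$ has measure $M_s(h)-\sum M_{s-1}(hax)$, where the sum is over those children. Since $M_s$ is a semi-environment, this covers their increments.

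For a selected $h$ with $g(h)>0$, let $s(h)$ be a stage at which $h$ is eligible and $M_{s(h)}(h)=g(h)$. Let $r(h)<s(h)$ be the last stage with $M_{r(h)}(h)\le g(h)/2$. Set
$$E(h)=A_{s(h)}(h)\setminus A_{r(h)}(h).$$
This set has measure at least $g(h)/2$.

Suppose a point $u$ lies in $E(h)$ for $k+1$ distinct selected nodes. Incomparable nodes have disjoint sets, so these nodes form a chain $h^0\sqsubset\dots\sqsubset h^k$. Put $s=s(h^k)$.

For each $j$, we have $u\in A_s(h^k)\subseteq A_s(h^j)$, while $u\notin A_{r(h^j)}(h^j)$. Hence $s>r(h^j)$, and so $M_s(h^j)>g(h^j)/2$.

All prefixes of $h^k$ are eligible at stage $s$, so $M_s\le g$ on them. By (b), $W_{M_s}(h^{j-1})\le S(h^{j-1})=g(h^{j-1})$. Combining these facts with (c), for $1\le j\le k$,
$$M_s(h^j)>\tfrac12g(h^j)\ge2\,g(h^{j-1})\,\mu(h^j\mid h^{j-1})\ge2\,W_{M_s}(h^{j-1})\,\mu(h^j\mid h^{j-1}).$$
The chain is therefore a ladder with $k$ rungs for $M_s$ in $h^k$. Since $h^k$ is eligible at stage $s$, we have $k\le N$.

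So every point lies in at most $N+1$ of the sets $E(h)$. Integrating over $[0,1]$ gives $\sum_{h\text{ selected}}g(h)\le2(N+1)$. Together with (8), this proves (7).

**Applying universality.** Let $\hat S(h)$ be the supremum of $\sum_{h'\in\mathcal C}S(h')$ over consistent sets $\mathcal C$ of extensions of $h$, including $\mathcal C=\{h\}$. Then $\hat S\ge S$, and $\hat S$ is lower semicomputable.

For a fixed input $a$, consistent sets extending the different histories $hax$ have a consistent union. Hence $\hat S(h)\ge\sum_x\hat S(hax)$. By (7), $\hat S/(8(N+1))$ is a semi-environment.

Call this semi-environment $\nu_{z,j}$ when $\mu$ comes from the program $z$ and $N=2^j-1$. The construction is uniform in $z$ and $j$. So
$$\sum_z\sum_{j\ge0}\frac{2^{-|z|}}{2(j+1)^2}\,\nu_{z,j}$$
is a lower semicomputable semi-environment, and $M$ dominates it with some constant $c_0>0$.

Take a shortest program for $\mu$, and let $j=\lceil\log_2(n(h)+1)\rceil$. Then $n(h)\le N$, and (6) gives
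$$M(\tilde h)\ge\frac{c_0\,2^{-K(\mu)}}{16\,(j+1)^2\,2^j}\,M(h)\,\mu(\tilde h\mid h).$$
Since $2^j\le2(n(h)+1)$ and $j+1\le2+\log_2(n(h)+1)$, the lemma holds with $c=c_0/32$. ∎
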